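# Optimal Continuous Treatment Effects under Minimal Smoothness and Vanishing Outcome Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimally efficient continuous treatment effect weights observations by the inverse of the conditional outcome variance. Existing root-$n$ theory requires this variance to be bounded away from zero and four nuisance functions to be learned faster than $n^{-1/4}$. We determine the minimax exponent for this estimand over Hölder classes, allowing vanishing variance, heavy-tailed errors, and any distribution of the treatment and covariates on the unit cube. On estimation, we attain the efficient influence function with half the smoothness previously required when the variance is bounded below. On optimality, we prove matching lower bounds and find a phase transition. With $p$ covariates and $\nu>2$ conditional moments of the inverse variance, the root-$n$ threshold for the smoothness of the outcome mean and variance is $(p+1)/\min\{4,\nu-2\}$.

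## 1 Introduction

Weighted average derivatives summarize the effect of a continuous treatment in one number. Hines, Diaz-Ordaz and Vansteelandt (2021, 2023) found the weighting that minimizes the conditional efficiency bound, extending the binary-treatment analysis of Crump et al. (2006). Under heteroskedasticity, the resulting estimand depends on the precision, that is, the inverse of the conditional outcome variance.

Yu (2026) derived its efficient influence function and proved, in Theorem 3 of that paper, that a Debiased Machine Learning (DML) estimator is asymptotically normal. Two hypotheses limit the result. First, all four nuisance functions must be estimated at rate $o_P(n^{-1/4})$. Over Hölder classes, this calls for smoothness above half the dimension (Stone, 1982). Second, the variance must be bounded away from zero. This fails, for example, when the volatility of returns shrinks to zero with the amount invested. The excluded observations are the ones to which the estimand assigns the largest precision weights.

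For other functionals, smoothness above a quarter of the dimension is known to suffice. Birgé and Massart (1995) showed this for integral functionals of a density. Robins et al. (2008, 2009) and Liu et al. (2017) established the corresponding threshold for average treatment effects and expected conditional covariances. Zhang, Liu and Zhang (2026) extend those higher-order methods to implicitly defined effects under strict overlap. For a constant variance under a rough design, see Aronow and Lopatto (2026) and Dobriban et al. (2026). Dorn (2025) shows that unbounded inverse propensity weights increase the smoothness needed by doubly robust estimators. These results do not cover the present estimand, whose nuisance functions are nested: the mean defines the variance, and the reciprocal of the variance weights two further regressions.

We make two contributions. The first is an estimator with the same limit distribution as in Yu (2026) under the conditions in the last column below. Here $p$ is the number of covariates, and $s$ is the smoothness of the outcome mean and variance. The indices $a$ and $b$ are the smoothness of the precision-weighted treatment and outcome regressions.

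| | Yu (2026), on Hölder classes | Theorem 1 |
|---|---|---|
| Precision | bounded | $\nu>2$ conditional moments |
| Mean and variance, bounded precision | $s>(p+1)/2$ | $s>(p+1)/4$ |
| Mean and variance, unbounded precision | not covered | $s>(p+1)/\min\{4,\nu-2\}$ |
| Weighted regressions | $a>p/2,\ b>p/2$ | $a>p/4,\ a+b>p/2$ |
| Outcome tails | bounded, or eight moments | bounded conditional kurtosis |

The treatment and covariates need not have a density, so mass points and treatment deserts are allowed.

The second contribution is to show that these thresholds cannot be lowered. Theorem 2 gives the minimax exponent for all values of the smoothness and moment indices, and the same estimator attains it. Thus a vanishing variance leaves the root-$n$ threshold unchanged if the precision has six moments, and raises it otherwise.

Our theorems concern smoothness classes on a bounded domain, whereas Yu's theorem accepts any learners that meet its rates. Some structure of this kind is necessary: Remark 4 shows that the exponent $1/4$ cannot be reduced if only the learners' rates are known.

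Section 2 introduces the estimand and the model. Section 3 constructs the estimator, Section 4 gives the minimax exponent, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Optimal Estimand and the Model

### 2.1 The Target and Its Influence Function

The data are $n$ independent draws $O_i=(Y_i,D_i,X_i)$ from $P$. The outcome $Y_i$ is real, and the treatment and covariates satisfy $Z_i=(D_i,X_i)\in[0,1]^{p+1}$ with $p\ge1$. Define

$$\mu(z)=\mathbb E[Y\mid Z=z],\qquad \sigma^2(z)=\operatorname{Var}(Y\mid Z=z),\qquad \omega=\sigma^{-2},\qquad \xi=\frac{Y-\mu(Z)}{\sigma(Z)}.$$

The precision-weighted regressions are

$$e(x)=\frac{\mathbb E[\omega D\mid X=x]}{\mathbb E[\omega\mid X=x]},\qquad \rho(x)=\frac{\mathbb E[\omega\mu\mid X=x]}{\mathbb E[\omega\mid X=x]},$$

and the target is

$$\tau^*_\omega=\frac{\mathbb E[\omega(D-e)(\mu-\rho)]}{K_\omega},\qquad K_\omega=\mathbb E[\omega(D-e)^2].$$

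The optimality of this estimand does not require bounded precision. Any outcome weight $\alpha(Z)$ with $\mathbb E[\alpha\mid X]=0$ and $\mathbb E[\alpha D]=1$ satisfies $1=(\mathbb E[\alpha(D-e)])^2\le K_\omega\,\mathbb E[\alpha^2\sigma^2]$. Equality holds at $\alpha=\omega(D-e)/K_\omega$, for which $\mathbb E[\alpha Y]=\tau^*_\omega$.

A subscript $i$ denotes evaluation at unit $i$. Put

$$W_i^*=\omega_i(2-\xi_i^2),\qquad U_i^*=W_i^*\mu_i+\omega_i(Y_i-\mu_i).$$

These have conditional means $\omega_i$ and $\omega_i\mu_i$ given $Z_i$, so

$$\mathbb E[W_i^*(D_i-e_i)\mid X_i]=\mathbb E[U_i^*-W_i^*\rho_i\mid X_i]=0.\tag{1}$$

The efficient influence function of Yu (2026, Theorem 2) is $\phi^*(O_i)=(A_i-\tau^*_\omega B_i)/K_\omega$, where

$$A_i=(D_i-e_i)(U_i^*-W_i^*\rho_i),\qquad B_i=W_i^*(D_i-e_i)^2.$$

We write $V^*_\omega=\mathbb E[\phi^*(O)^2]$.

### 2.2 Regularity Conditions

Let $\mathcal H^u(R)$ be the Hölder ball on the unit cube. Its members have partial derivatives up to order $\lceil u\rceil-1$ bounded by $R$. The derivatives of that order are Hölder with exponent $u-\lceil u\rceil+1$ and constant $R$. Fix $s,a,b>0$, $\nu>1$, $q>2$ and $R\ge1$.

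**Assumption 1.**

- (a) The nuisance functions have versions $\mu,\sigma^2\in\mathcal H^s(R)$, $e\in\mathcal H^a(R)$ and $\rho\in\mathcal H^b(R)$.
- (b) Almost surely, $\sigma^2(Z)>0$, $\mathbb E[\omega^\nu\mid X]\le R$ and $\mathbb E[|\xi|^q\mid Z]\le R$.
- (c) $\mathbb E[\operatorname{Var}(D\mid X)]\ge1/R$.

Let $\mathcal P$ be the set of laws satisfying Assumption 1. Since $\omega\ge1/R$, we have $K_\omega\ge R^{-2}$, and $\tau^*_\omega$ is bounded on $\mathcal P$.

**Remark 1.** A variance bounded away from zero satisfies the precision condition in (b) for every $\nu$, with a suitable $R$. The condition also lets the variance vanish at some doses. For example, suppose $\sigma^2(d,x)\ge cd$ and the conditional dose density is at most $Cd^{\nu_0-1}$. The condition then holds for every $\nu<\nu_0$.

## 3 Estimation with Independent Nuisance Copies

### 3.1 The Challenge of Nested Nuisance Functions

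The DML remainder contains squared estimation errors, so both the bias and the variance of a learner contribute to it. The score, however, is a polynomial in the nuisance functions. If every factor is estimated from separate observations, only products of biases remain in its mean. This permits heavy undersmoothing. The principle is that of double cross-fitting (Newey and Robins, 2018; McClean et al., 2024).

Three obstacles arise here. Local regressions may be ill conditioned under an arbitrary design. The functions $\omega$, $e$ and $\rho$ are ratios, and dividing by a noisy estimate brings the bias back. Finally, a small variance must be estimated with small relative error, although nearby observations may be much noisier.

We address the first obstacle by forming well-conditioned blocks. For the second, we replace division by recursions that use fresh data at every step. These are stochastic Neumann series, as in Agarwal, Bullins and Hazan (2017); a related expansion underlies Liu et al. (2017). For the third, we sort units by the order of magnitude of their variance.

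### 3.2 Blocks for an Arbitrary Design

Fix an integer $\bar s\ge\max\{s,a,b\}$, and set

$$\ell=\lceil\log_2n\rceil,\qquad L=\ell^2,\qquad \pi=\ell^{-4},\qquad M=\lceil \exp(\sqrt\ell)\rceil.$$

The block size $M$ grows faster than every power of $\log n$ and more slowly than every power of $n$. Throughout, $n$ is sufficiently large. Unless stated otherwise, the constants $c,C>0$ depend only on $\bar s$ and the parameters of $\mathcal P$.

**Lemma 1 (Blocking).** *Take at most $n$ units located at arbitrary points $z_i\in[0,1]^m$, where $m\in\{p,p+1\}$. From their locations one can construct disjoint blocks $\mathcal B$ of $M$ units, and regressors $\chi_i$ for the units in each block, with the following properties. Each block lies in a cube of side $h_{\mathcal B}\in\{1,2^{-1},\dots,2^{-\ell}\}$, and:*

- *(a) For every $h\in(0,1]$, at most $CM\ell h^{-m}$ units lie outside the blocks with $h_{\mathcal B}\le h$.*
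- *(b) In each block, $M^{-1}\sum_{i\in\mathcal B}\chi_i\chi_i^\top=I$ and $|\chi_i|\le C$.*
- *(c) If $f\in\mathcal H^u(R)$ with $u\le\bar s$, each block has a vector $\beta$ with $\max_{i\in\mathcal B}|f(z_i)-\chi_i^\top\beta|\le Ch_{\mathcal B}^u$.*

The proof uses the exchange argument for D-optimal designs (Fedorov, 1972). It is related to the removal of high-leverage points in Dunagan and Vempala (2004).

For $\mathcal S\subset\mathcal B$ and $i\in\mathcal B$, define the least-squares prediction

$$\mathrm{LS}_{\mathcal S}[y]_i=\chi_i^\top\Gamma_{\mathcal S}^{-1}\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\chi_jy_j,\qquad \Gamma_{\mathcal S}=\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\chi_j\chi_j^\top.$$

A *copy of $\mu_i$* is $\mathrm{LS}_{\mathcal S}[Y]_i$, computed from one group $\mathcal S$. A *copy of $\sigma_i^2$* uses three disjoint groups and equals

$$\mathrm{LS}_{\mathcal S''}\big[(Y-\mathrm{LS}_{\mathcal S}[Y])(Y-\mathrm{LS}_{\mathcal S'}[Y])\big]_i.$$

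For a given unit, different copies always use different groups.

### 3.3 The Estimator

The procedure has four steps. A quantity that requires a singular inverse or division by zero is set to zero.

**1. Labels.** Give each unit a fold and a role, independently of each other, of other units, and of the data. Folds $1,\dots,2L$ each have probability $\pi$, and fold $0$ has the remaining probability. For each round $k=0,\dots,\ell$ there are $9L+3$ *donor* roles, each with probability $\pi$. All other units are *recipients*. Let $I_l$ be the set of recipients in fold $l$. A unit belongs to $I_0$ with probability $1-O(1/\ell)$.

**2. Precision weights.** Work separately in each fold, starting with all its units active. In round $k=0,\dots,\ell$, set $t=R2^{-k}$. Apply Lemma 1 to the $Z_i$ of the active units, and keep the blocks with $h_{\mathcal B}^s\le t/M$. In each kept block, the round-$k$ donor roles define $9L+3$ disjoint groups. Treat every other unit $i$ of the block as follows.

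- **2a.** Use the first $3L$ groups, called the screening groups, to form $L$ copies of $\sigma_i^2$. If their median is at most $3t/8$, pass $i$ on. Otherwise call $i$ *settled*. Only the units passed on are active in the next round.
- **2b.** If $i$ is a settled recipient, start at $w=0$ and perform $L$ updates
$$w\leftarrow w+(1-\tilde\sigma_i^2w)/t,\tag{2}$$
each with a new copy $\tilde\sigma_i^2$. Do this twice to obtain $\tilde\omega_i$ and $\tilde\omega_i'$. Use the last three groups to form copies $\tilde\mu_i,\tilde\mu_i',\tilde\mu_i''$, and set
$$W_i=\tilde\omega_i+\tilde\omega_i'-\tilde\omega_i\tilde\omega_i'(Y_i-\tilde\mu_i)(Y_i-\tilde\mu_i'),\qquad U_i=W_i\tilde\mu_i''+\tilde\omega_i(Y_i-\tilde\mu_i'').$$

Recipients that are never settled are *dropped* and receive $W_i=U_i=0$.

**3. Weighted regressions.** Apply Lemma 1 to $X_1,\dots,X_n$. For each resulting block, put $\mathcal B_l=\mathcal B\cap I_l$. Starting at $\beta=0$, run

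$$\beta\leftarrow\beta+\frac1{2R|\mathcal B_l|}\sum_{j\in\mathcal B_l}\chi_j\big(y_j-W_j\chi_j^\top\beta\big).\tag{3}$$

Taking $y_j=W_jD_j$ and $l=1,\dots,L$ gives fitted values $\tilde e_i=\chi_i^\top\beta$. Taking $l=L+1,\dots,2L$ gives $\tilde e_i'$ when $y_j=W_jD_j$, and $\tilde\rho_i$ when $y_j=U_j$.

**4. Final estimate.** For each $i\in I_0$ that lies in a block of Step 3, set

$$\hat A_i=(D_i-\tilde e_i)(U_i-W_i\tilde\rho_i),\qquad \hat B_i=W_i(D_i-\tilde e_i)(D_i-\tilde e_i').$$

Set both to zero for all other units. Define

$$\hat\tau=\frac{\sum_i\hat A_i}{\sum_i\hat B_i},\qquad \hat V=\frac{n\sum_i(\hat A_i-\hat\tau\hat B_i)^2}{(\sum_i\hat B_i)^2}.$$

**Theorem 1 (Asymptotic Normality).** *Suppose Assumption 1 holds with*

$$q\ge4,\qquad \nu>2,\qquad s>\frac{p+1}{\min\{4,\nu-2\}},\qquad a>\frac p4,\qquad a+b>\frac p2.\tag{4}$$

*Then, uniformly over $\mathcal P$,*

$$\hat\tau-\tau^*_\omega=\frac1n\sum_{i=1}^n\phi^*(O_i)+o_P(n^{-1/2}).$$

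*For every $P\in\mathcal P$, we have $\sqrt n(\hat\tau-\tau^*_\omega)\xrightarrow{d}\mathcal N(0,V^*_\omega)$ and $\hat V\xrightarrow{P}V^*_\omega$.*

**Remark 2.** If the variance is bounded away from zero, take $\nu=6$. Then $s>(p+1)/4$ and $a,b>p/4$ suffice, which halves every smoothness requirement of DML without changing the asymptotic variance. When $a\ge p/2$, any $b>0$ is enough. The estimator uses $s$, $\bar s$ and $R$, but not $a$, $b$, $\nu$ or $q$. Its tuning is chosen for the asymptotic argument, and we make no claim about its performance in small samples.

## 4 The Minimax Exponent

Define

$$r_0=\min\left\{\frac{2s}{p+1},\ \frac{(\nu-1)s}{\nu s+p+1},\ \frac{2a}p,\ \frac{a+b}p\right\},\qquad r^*=\min\left\{\frac12,\ 1-\frac2q,\ r_0\right\}.$$

Condition (4) is equivalent to $q\ge4$ and $r_0>1/2$.

**Theorem 2 (Minimax Exponent).** *Let $s,a,b>0$, $\nu>1$ and $q>2$.*

*(a) For every $\gamma>0$,*

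$$\sup_{P\in\mathcal P}P\big(|\hat\tau-\tau^*_\omega|>n^{-r^*+\gamma}\big)\to0.$$

*(b) If $R$ exceeds a constant depending only on $(p,s,a,b,\nu,q)$, then for every $\gamma>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{P\in\mathcal P}P\big(|\tilde\tau-\tau^*_\omega|>n^{-r^*-\gamma}\big)\ge\frac12.$$

*The infimum is over all estimators, including randomized ones.*

If $\nu\le2$, or if any inequality in (4) is strictly reversed, then $r^*<1/2$. No estimator is then uniformly root-$n$ consistent.

The lower bounds use laws under which $(D,X)$ has a bounded density. Except for the term $1-2/q$, they also use bounded outcomes. The bounds for $r_0$ rest on moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016) with a random design density. Lower bounds that exploit a rough design appear for other targets in Aronow and Lopatto (2026) and Hou and Li (2026).

**Remark 3.** The second term of $r_0$ has a simple interpretation. A region with variance of order $t$ can have probability $t^\nu$, and hence precision-weighted mass $t^{\nu-1}$. Its $nt^\nu$ observations can be so far apart that an $s$-smooth variance changes by $(nt^\nu)^{-s/(p+1)}$ between them. This change is as large as $t$ itself at

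$$t_*=n^{-s/(\nu s+p+1)}.$$

The region's weight is then uncertain by a constant factor, which costs $t_*^{\nu-1}$.

In particular, suppose $2<\nu<4$ and $(p+1)/2<s<(p+1)/(\nu-2)$. With $q\ge4$ the influence function has finite variance, and the mean and variance are smooth enough for the usual $n^{-1/4}$ rule. Uniform root-$n$ estimation is nevertheless impossible.

**Remark 4.** Without smoothness, the rate condition of Yu (2026) has the right exponent. Given any sequence $\delta_n\in(0,1]$, use Construction I in Appendix A.4 with $t=1$, $\delta=\delta_n$ and $k\ge n^2\delta_n^{-4}$. The data and the precision are bounded, $\mu,e,\rho$ are known, and $\omega$ is within $\delta_n$ of a known function. Yet every estimator has worst-case error of order at least $\delta_n^2$. This is a structure-agnostic bound in the sense of Balakrishnan, Kennedy and Wasserman (2023).

## 5 Conclusion

The optimal heteroskedastic treatment effect admits root-$n$ inference at half the smoothness that DML requires, with no density assumption on the treatment or covariates. The lower bound on the outcome variance can be replaced by a moment condition on the precision. Below six moments, this raises the smoothness threshold by an amount that no estimator can avoid.

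We have not settled the equality cases of the three smoothness conditions in (4), or the subpolynomial factors in the minimax rate. Our moment conditions are also conditional. Whether the same exponents hold under unconditional moments remains open.

## A Appendix: Proofs

We write $|\cdot|$ for the Euclidean or operator norm. Put

$$\theta=\min\{2,\nu,q/2\},\qquad \zeta=1-1/\theta,\qquad \epsilon=(\pi M)^{-\zeta},\qquad \bar\epsilon=M^\zeta\epsilon^2.$$

Then $1/M\le\epsilon\le\bar\epsilon$, and $\ell^C\bar\epsilon\to0$ for every fixed $C$. Also $M=n^{o(1)}$ and $r_0<1-1/\nu$. All $n^{o(1)}$ factors are deterministic and uniform over $\mathcal P$.

The norm $\|\cdot\|_\theta$ is the $L_\theta$ norm under the conditioning in force. We use the inequality of von Bahr and Esseen (1965): for independent mean-zero variables $\eta_j$ and $1\le\theta\le2$,

$$\mathbb E\Big|\sum_j\eta_j\Big|^\theta\le2\sum_j\mathbb E|\eta_j|^\theta.\tag{A.1}$$

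For vectors and matrices of bounded dimension, we apply it entry by entry.

### A.1 Blocking

**Proof of Lemma 1.** Let $g_i\in\mathbb R^J$ list the monomials of degree less than $\bar s$ at $z_i$, so $1\le|g_i|^2\le J$. Put $\lambda=4^{-\bar s\ell}$ and $\Sigma_{\mathcal S}=\lambda I+\sum_{j\in\mathcal S}g_jg_j^\top$. We first show that, for a large constant $C_0$, every set of at least $C_0M\ell$ units contains an $M$-subset $\mathcal B$ with

$$g_i^\top\Sigma_{\mathcal B}^{-1}g_i\le C/M\qquad(i\in\mathcal B).\tag{A.2}$$

Choose disjoint $M$-subsets successively, each maximizing $\det\Sigma_{\mathcal S}$ among the units not yet chosen. Break ties by index. The determinants lie in $[\lambda^J,(1+JM)^J]$, so they can halve at most $C\ell$ times in succession. Hence some consecutive subsets $\mathcal S,\mathcal B$ satisfy $\det\Sigma_{\mathcal B}\ge\frac12\det\Sigma_{\mathcal S}$.

Since $\sum_{j\in\mathcal S}g_j^\top\Sigma_{\mathcal S}^{-1}g_j\le J$, some $j\in\mathcal S$ has $x=g_j^\top\Sigma_{\mathcal S}^{-1}g_j\le J/M\le1/2$. Exchanging $j$ for any $i\in\mathcal B$ multiplies the determinant by

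$$(1-x)\big\{1+g_i^\top(\Sigma_{\mathcal S}-g_jg_j^\top)^{-1}g_i\big\}\ge(1-x)\big(1+g_i^\top\Sigma_{\mathcal S}^{-1}g_i\big).$$

By maximality this factor is at most one, so $g_i^\top\Sigma_{\mathcal S}^{-1}g_i\le2J/M$. It follows that $\operatorname{tr}(\Sigma_{\mathcal S}^{-1}\Sigma_{\mathcal B})\le3J$. The eigenvalues of $\Sigma_{\mathcal S}^{-1}\Sigma_{\mathcal B}$ are positive and have product at least $1/2$. Each is therefore at least $(3J)^{1-J}/2$. Thus $\Sigma_{\mathcal B}^{-1}\preceq C\Sigma_{\mathcal S}^{-1}$, which proves (A.2).

Now take $h=2^{-\ell},2^{-\ell+1},\dots,1$ in turn. In each dyadic cube of side $h$, remove blocks satisfying (A.2) until fewer than $C_0M\ell$ unassigned units remain. This proves (a) for these $h$, and for all $h\ge2^{-\ell}$ by rounding. For $h<2^{-\ell}$, the bound exceeds $n$.

In a block, let $(\gamma_r,v_r)$ be the orthonormal eigenpairs of $\sum_{i\in\mathcal B}g_ig_i^\top$. Give $\chi_i$ the coordinates $(M/\gamma_r)^{1/2}v_r^\top g_i$ for those $r$ with $\gamma_r\ge\lambda$. These are orthonormal as in (b), and $|\chi_i|^2\le2Mg_i^\top\Sigma_{\mathcal B}^{-1}g_i\le C$.

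For (c), a Taylor polynomial approximates $f$ within $Ch_{\mathcal B}^u$ on the cube, and its monomial coefficients are bounded by $C$. Each discarded direction has $|v_r^\top g_i|\le\sqrt\lambda\le h_{\mathcal B}^u$. Discarding these directions adds at most $Ch_{\mathcal B}^u$ to the error. ∎

Call $\mathcal S\subset\mathcal B$ *balanced* if $|\mathcal S|\ge\pi M/4$ and the eigenvalues of $\Gamma_{\mathcal S}$ lie in $[1/2,2]$. Suppose units enter $\mathcal S$ independently with a common probability of at least $\pi/2$. Hoeffding's inequality, applied to $|\mathcal S|$ and the entries of $\sum_{j\in\mathcal S}\chi_j\chi_j^\top$, gives

$$\Pr(\mathcal S\text{ is not balanced})\le C\exp(-c\pi^2M).\tag{A.3}$$

This is smaller than every negative power of $n$.

### A.2 The Precision Weights

Let $\mathcal X$ be the $\sigma$-field generated by all covariates and labels. For a recipient, put $\Delta_i=(W_i-W_i^*,\,U_i-U_i^*)^\top$.

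**Lemma 2.** *The weights can be modified on an event whose probability tends to zero uniformly over $\mathcal P$, with the weights of each fold still depending only on that fold's data and labels, so that the following hold conditionally on $\mathcal X$ for every $l$.*

*(a) For $i\in I_l$, $\|W_i\|_\theta+\|U_i\|_\theta\le C$.*

*(b) There are random $\kappa_i\in\{0,1\}$ such that, for all $\mathcal X$-measurable $\mathcal S\subset I_l$ with $|\mathcal S|\ge\pi M/4$ and $\mathcal X$-measurable $|c_i|\le1$,*

$$\Big\||\mathcal S|^{-1}\sum_{i\in\mathcal S}c_i(W_i-\kappa_i\omega_i)\Big\|_\theta\le C\epsilon.$$

*(c) Let $f_i\in\mathbb R^2$ depend only on $\mathcal X$, $D_i$ and the data outside fold $l$. Suppose $|f_i|\le F_i$, where $F_i$ depends only on $\mathcal X$ and the data outside fold $l$, and $\|F_i\|_\theta\le1$. Then*

$$\mathbb E\Big|\sum_{i\in I_l}f_i^\top\Delta_i\Big|\le C\bar\epsilon\,n^{1/\theta}+n^{1-r_0+o(1)}.$$

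*(d) If $\nu>2$ and $q\ge4$, then $\sum_{i\in I_l}\mathbb E|\Delta_i|^2\le C\epsilon^2n$.*

**Proof.**

*Accuracy of the copies.* Fix the design, and consider a kept block of side $h$ at level $t$. Suppose its groups are balanced and $\sigma^2\le t$ at all its units. The prediction $\mathrm{LS}_{\mathcal S}$ has weights bounded by $C/|\mathcal S|$ and reproduces the span of $\chi$. By Lemma 1(c), it reproduces $\mu$ and $\sigma^2$ within $Ch^s$. Since $h^s\le t/M$ and $t\le R$,

$$|\mathbb E\tilde\mu_i-\mu_i|\le Ch^s,\qquad \|\tilde\mu_i-\mu_i\|_2\le C\sqrt t\,\epsilon.\tag{A.4}$$

For $j\in\mathcal S''$, the outcome $Y_j$ and its predictions from $\mathcal S$ and $\mathcal S'$ are independent. The product of the two residuals therefore has mean $\sigma_j^2+O(h^{2s})$. It differs from $\sigma_j^2\xi_j^2$ by at most $Ct\epsilon$ in $L_2$. Applying Minkowski's inequality to these differences and (A.1) to the terms $\sigma_j^2(\xi_j^2-1)$ gives

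$$|\mathbb E\tilde\sigma_i^2-\sigma_i^2|\le Ch^s,\qquad \|\tilde\sigma_i^2-\sigma_i^2\|_\theta\le Ct\epsilon.\tag{A.5}$$

*Accuracy of the screening.* Call a round successful if all groups in its kept blocks are balanced and every median is within $t/8$ of its target. If all earlier rounds were successful, induction shows that every active unit has $\sigma_i^2\le t$. If the current round also succeeds, every unit settled in it satisfies

$$t/4<\sigma_i^2\le t.\tag{A.6}$$

The blocks of round $k$ are determined by the data, the folds, and the assignments to roles of earlier rounds. Given this information, active units take any specified round-$k$ role independently, with a common probability of at least $\pi$. Hence (A.3) applies.

Next condition on all labels, the design, and the outcomes of earlier donors. If earlier rounds succeeded and the current groups are balanced, (A.5) applies. Each screening copy then errs by more than $t/8$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-L/8)$. A union bound shows that all rounds in all folds succeed with probability tending to one, uniformly over $\mathcal P$.

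In any fold with an unsuccessful round, replace all weights by $(W_i^*,U_i^*)$ and set $\kappa_i=1$. In the other folds, let $\kappa_i$ indicate that $i$ is settled. This is the required modification.

Let $\mathcal C_l$ be generated by the labels, all $Z_i$, the outcomes outside fold $l$, and the outcomes of units with screening roles. It determines the blocks, the success of each round, and the $\kappa_i$. Given $\mathcal C_l$, the remaining outcomes in fold $l$ are independent with their original conditional laws. We now condition on $\mathcal C_l$ and suppose all rounds in the fold succeed; otherwise $\Delta_i=0$.

*Expansion at a settled recipient.* Suppress the index $i$. Under (2), the relative error $u=\sigma^2w-1$ starts at $-1$ and evolves as

$$u\leftarrow(1-\tilde\sigma^2/t)u+(\sigma^2-\tilde\sigma^2)/t.$$

By (A.5) and (A.6), $\|1-\tilde\sigma^2/t\|_\theta\le4/5$. Each copy is independent of the preceding iterate, and $(4/5)^L\le h^s$. Summing geometric series gives, for the final iterate,

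$$|\mathbb Eu|\le Ch^s/t,\qquad \|u\|_\theta\le C\epsilon.\tag{A.7}$$

Let $u,u'$ be the relative errors of $\tilde\omega,\tilde\omega'$. Let $v,v',v''$ be the errors of $\tilde\mu,\tilde\mu',\tilde\mu''$ divided by $\sigma$. By (A.4) and (A.6), these also satisfy (A.7). The five errors and $\xi$ are mutually independent.

With $Q=(1+u)(1+u')$, direct expansion gives $\Delta=\omega(S+T)$, where the two coordinates of $S$ and $T$ are

$$\begin{aligned}
S^{(1)}&=-uu'-Qvv', & T^{(1)}&=(1-Q)(\xi^2-1)+Q(v+v')\xi,\\
S^{(2)}&=\mu S^{(1)}+\sigma v''(S^{(1)}-u), & T^{(2)}&=\mu T^{(1)}+\sigma u\xi+\sigma v''(1-\xi^2+T^{(1)}).
\end{aligned}$$

The vector $S$ depends only on the block's donors, and every term in it contains at least two distinct errors. The vector $T$ has mean zero given the donors. No term contains the same error twice. Independence and (A.7) therefore yield

$$|\mathbb ES|\le C(h^s/t)^2,\qquad \|S\|_\theta\le C\epsilon^2,\qquad \|T\|_\theta\le C\epsilon.\tag{A.8}$$

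Thus $\|\Delta_i\|_\theta\le C\epsilon\omega_i$ for settled recipients, while $\|\Delta_i\|_\theta\le C\omega_i$ for dropped recipients. Since $\mathbb E[\omega_i^\theta\mid\mathcal X]\le R$, part (a) follows. For (b), write

$$W_i-\kappa_i\omega_i=\kappa_i\omega_i(1-\xi_i^2)+\kappa_i(W_i-W_i^*).$$

Apply (A.1), given $\mathcal C_l$, to the first terms and Minkowski's inequality to the second. Then integrate given $\mathcal X$.

*Dropped recipients.* Recall $t_*=n^{-s/(\nu s+p+1)}$. The last level $R2^{-\ell}$ is below $t_*$. By Lemma 1(a), the rounds with $t\ge t_*$ together drop at most

$$CM\ell^2(M/t_*)^{(p+1)/s}=n^{1+o(1)}t_*^\nu$$

recipients. Every other dropped recipient has $\omega_i\ge1/t_*$. Splitting according to whether $\omega_i\ge1/t_*$, we obtain

$$\mathbb E\Big[\sum_{i\in I_l}(1-\kappa_i)\omega_i\,\Big|\,\mathcal X\Big]\le n^{1+o(1)}t_*^{\nu-1}+t_*^{\nu-1}\sum_i\mathbb E[\omega_i^\nu\mid\mathcal X]\le n^{1-r_0+o(1)}.\tag{A.9}$$

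*Bias of settled recipients.* Let $N_{t,h}$ count recipients settled at level $t$ in blocks of side $h$, with $N_{t,h}=0$ in an unsuccessful fold. These units have $\sigma_i^2\le t$, so $\mathbb E[N_{t,h}\mid\mathcal X]\le Rnt^\nu$. Lemma 1(a), applied at $h/2$, also gives $N_{t,h}\le n^{o(1)}h^{-(p+1)}$. Take the geometric mean of the two bounds with weights $1-r_0$ and $r_0$:

$$\begin{aligned}
t^{-3}h^{2s}\,\mathbb E[N_{t,h}\mid\mathcal X]
&\le n^{1-r_0+o(1)}\,t^{\nu(1-r_0)-3}\,h^{2s-(p+1)r_0}\\
&\le n^{1-r_0+o(1)}\,t^{\nu-1-r_0\{\nu+(p+1)/s\}}\\
&\le n^{1-r_0+o(1)}.
\end{aligned}\tag{A.10}$$

The second line uses $h^s\le t$ and $r_0\le2s/(p+1)$. The third uses $t\le R$ and $r_0\le(\nu-1)s/(\nu s+p+1)$. There are $O(\ell^2)$ pairs $(t,h)$.

*Parts (c) and (d).* Given $\mathcal X$, each $F_i$ is independent of fold $l$ and has mean at most one. By (A.9), dropped recipients therefore contribute at most $n^{1-r_0+o(1)}$ to (c). By (A.6), (A.8) and (A.10), so do the terms $\omega_if_i^\top\mathbb E[S_i\mid\mathcal C_l]$ of the settled recipients.

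It remains to bound the centered terms. Condition on $\mathcal C_l$, which determines $f_i$ and $F_i$, and let sums run over settled recipients. The $T_i$ are independent and centered given the donors. Hence (A.1) gives

$$\Big\|\sum_i\omega_if_i^\top T_i\Big\|_\theta\le C\epsilon\Big\{\sum_i(F_i\omega_i)^\theta\Big\}^{1/\theta}.$$

For the recipients settled in one block, (A.8) and Hölder's inequality give

$$\Big\|\sum_{i\in\mathcal B}\omega_if_i^\top(S_i-\mathbb ES_i)\Big\|_\theta\le C\epsilon^2M^\zeta\Big\{\sum_{i\in\mathcal B}(F_i\omega_i)^\theta\Big\}^{1/\theta}.$$

Different blocks, including those in different rounds, have disjoint donors. Their sums are therefore independent, and we can apply (A.1) across blocks. Since $\mathbb E[(F_i\omega_i)^\theta\mid\mathcal X]\le R$, the centered terms contribute at most $C\bar\epsilon n^{1/\theta}$. This proves (c).

For (d), we have $\theta=2$, and settled recipients contribute at most $C\epsilon^2n$. For dropped recipients, use $\omega^2\le x\omega+x^{2-\nu}\omega^\nu$ with $x=n^{r_0/2}$. By (A.9), they contribute at most $n^{1-c}\le\epsilon^2n$. ∎

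### A.3 The Upper Bounds

**Lemma 3.** *Uniformly over $\mathcal P$,*

$$\hat\tau-\tau^*_\omega=\frac1n\sum_{i=1}^n\phi^*(O_i)+o_P(n^{-\zeta})+O_P(n^{-r_0+o(1)}).$$

**Proof.** Use the modified weights of Lemma 2. Blocks now refer to those of Step 3. By (A.3), all sets $\mathcal B_l$ are balanced with probability tending to one. Condition on $\mathcal X$ within this event. The folds are then independent.

We treat $\hat A_i$. The argument for $\hat B_i$ is identical, with $(U,\rho,b)$ replaced by $(WD,e,a)$. A star on a quantity from Step 3 or 4 means that it is computed with $(W^*,U^*)$ in every fold.

*Stability of the recursion.* In each block, the linear part of (3) is

$$H_l=I-\frac1{2R|\mathcal B_l|}\sum_{j\in\mathcal B_l}W_j\chi_j\chi_j^\top.$$

Since $1/R\le\mathbb E[\omega_j\mid\mathcal X]\le R$, balance gives $|\mathbb EH_l^*|\le1-1/(4R^2)$. By (A.1), $\|H_l^*-\mathbb EH_l^*\|_\theta\le C\epsilon$.

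For $H_l$, Lemma 2(b) lets us replace $W_j$ by $\kappa_j\omega_j$ at a cost of $C\epsilon$ in $L_\theta$. The resulting weighted Gram matrix is positive semidefinite and is dominated by $|\mathcal B_l|^{-1}\sum_j\omega_j\chi_j\chi_j^\top$. The latter is within $C\epsilon$ in $L_\theta$ of its mean, which has norm at most $2R$. Consequently,

$$\|H_l^*\|_\theta\le1-c,\qquad \|H_l\|_\theta\le1+C\epsilon.\tag{A.11}$$

Suppose each fold uses either its estimated or its starred weights. As $L\epsilon\to0$, every product of consecutive linear parts has $L_\theta$ norm at most $C$. By Lemma 2(a), every iterate of (3) then has $L_\theta$ norm at most $CL$.

*Replacing the weights.* Switch from estimated to starred weights one fold at a time. For $1\le l\le L$, the two values of $\tilde e_i$ differ by

$$\chi_i^\top H_L\cdots H_{l+1}\,\frac1{2R|\mathcal B_l|}\sum_{j\in\mathcal B_l}\chi_j(W_j-W_j^*)(D_j-\chi_j^\top\beta_{l-1}).$$

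Here $\beta_{l-1}$ is the iterate before fold $l$, and all other folds use their current weights. In $\hat A_i$, this difference is multiplied by $-(U_i-W_i\tilde\rho_i)$. For $l>L$, the analogous difference in $\tilde\rho_i$ has summands $\chi_j\{U_j-U_j^*-(W_j-W_j^*)\chi_j^\top\beta_{l-1}\}$ and is multiplied by $-W_i(D_i-\tilde e_i)$.

In both cases, the factors involve disjoint sets of folds. The change in $\hat A_i$ thus has the form

$$\sum_{j\in\mathcal B_l}f_{ij}^\top\Delta_j,\qquad |f_{ij}|\le F_{ij},\qquad \|F_{ij}\|_\theta\le\frac{CL^2}{\pi M}.\tag{A.12}$$

The coefficient $f_{ij}$ depends on fold $l$ only through $D_j$, and $F_{ij}$ does not depend on fold $l$. Switching fold $0$ changes $\hat A_i$ by a single term $f_{ii}^\top\Delta_i$ of the same kind, with $\|F_{ii}\|_\theta\le CL^2$.

Each $\Delta_j$ affects at most $M$ units $i$. Applying Lemma 2(c) to each of the $2L+1$ switches gives

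$$\mathbb E\Big|\sum_i(\hat A_i-\hat A_i^*)\Big|\le\frac{CL^3}{\pi}\big(\bar\epsilon n^{1/\theta}+n^{1-r_0+o(1)}\big)=o(n^{1/\theta})+n^{1-r_0+o(1)}.\tag{A.13}$$

*The starred regressions.* In a block of side $h$, choose $\beta^\circ$ with $|\rho_j-\chi_j^\top\beta^\circ|\le Ch^b$. Lemma 1(b) implies $|\beta^\circ|\le C$. The recursion for $\rho$ is

$$\beta_l-\beta^\circ=H_l^*(\beta_{l-1}-\beta^\circ)+\frac1{2R|\mathcal B_l|}\sum_{j\in\mathcal B_l}\chi_j(U_j^*-W_j^*\chi_j^\top\beta^\circ).$$

By (1) and (A.1), the last term has mean of norm at most $Ch^b$, and $L_\theta$ norm at most $C(h^b+\epsilon)$. Put $\delta_i^\rho=\tilde\rho_i^*-\rho_i$. Independence of the folds, (A.11) and $(1-c)^L\le h^b$ give

$$|\mathbb E\delta_i^\rho|\le Ch^b,\qquad \|\delta_i^\rho\|_\theta\le C(h^b+\epsilon).\tag{A.14}$$

The same bounds, with $a$ in place of $b$, hold for $\delta_i^e=\tilde e_i^*-e_i$.

For $i\in\mathcal B_0$,

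$$\hat A_i^*-A_i=-\delta_i^e(U_i^*-W_i^*\rho_i)-\delta_i^\rho W_i^*(D_i-e_i)+W_i^*\delta_i^e\delta_i^\rho.\tag{A.15}$$

The errors $\delta^e$, the errors $\delta^\rho$, and fold $0$ are mutually independent. By (1), the first two terms are centered given the other folds. The mean of (A.15) is therefore at most $Ch^{a+b}$ in absolute value. The number of units in blocks of side $h$ is at most

$$\min\{n,\,n^{o(1)}h^{-p}\}\le n^{1-r_0+o(1)}h^{-pr_0}.$$

Since $a+b\ge pr_0$, the absolute means sum to at most $n^{1-r_0+o(1)}$.

Suppose $h^{\min\{a,b\}}\le\epsilon$. Apply (A.1) to the first two terms of (A.15) and Minkowski's inequality to the third. The block sum has $L_\theta$ norm at most

$$C(M^{1/\theta}\epsilon+M\epsilon^2)\le CM^{1/\theta}\bar\epsilon.$$

Starred quantities use only observations in their own block, so these sums are independent. There are at most $n/M$ of them. By (A.1), their centered total has $L_\theta$ norm at most $C\bar\epsilon n^{1/\theta}$.

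By Lemma 1(a), only $n^{o(1)}$ units lie in the remaining blocks or in no block. Each has $\mathbb E|\hat A_i^*-A_i|\le C$. Together with (A.13), these bounds give

$$\frac1n\sum_i\hat A_i=\frac1n\sum_{i\in I_0}A_i+o_P(n^{-\zeta})+O_P(n^{-r_0+o(1)}),\tag{A.16}$$

and likewise for $\hat B_i$ and $B_i$.

*The ratio.* Now remove the conditioning. The variables $A_i$ and $B_i$ have uniformly bounded $L_\theta$ norms. The set $I_0$ is independent of the data, and its complement has expected size $O(n/\ell)$. By (A.1),

$$\frac1n\sum_{i\in I_0}B_i=K_\omega+o_P(1),\qquad \frac1n\sum_{i\notin I_0}\phi^*(O_i)=o_P(n^{-\zeta}),\qquad \frac1n\sum_{i=1}^n\phi^*(O_i)=O_P(n^{-\zeta}).$$

Substitute these relations and (A.16) into $\hat\tau-\tau^*_\omega=\sum_i(\hat A_i-\tau^*_\omega\hat B_i)/\sum_i\hat B_i$. Since $K_\omega\ge R^{-2}$, the lemma follows. ∎

**Proof of Theorem 1.** Under (4), $\theta=2$, $\zeta=1/2$ and $r_0>1/2$. Lemma 3 gives the expansion, and the central limit theorem gives asymptotic normality.

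For the variance estimator, return to the conditioning used in Lemma 3. Summing (A.12) over the switches, and using independence of $F_{ij}$ and $\Delta_j$, gives for $i\in\mathcal B_0$

$$\|\hat A_i-\hat A_i^*\|_2\le CL^2\|\Delta_i\|_2+\frac{CL^2}{\pi M}\sum_{l\ge1}\sum_{j\in\mathcal B_l}\|\Delta_j\|_2.$$

The double sum has at most $M$ terms. By Cauchy–Schwarz and Lemma 2(d),

$$\sum_i\mathbb E(\hat A_i-\hat A_i^*)^2\le CL^5\pi^{-2}\epsilon^2n=o(n).$$

Equations (A.14) and (A.15) give $\sum_{i\in I_0}\mathbb E(\hat A_i^*-A_i)^2\le C\epsilon^2n+n^{o(1)}$. Also $\sum_{i\notin I_0}A_i^2=o_P(n)$. Hence $n^{-1}\sum_i(\hat A_i-A_i)^2=o_P(1)$, and likewise for $\hat B_i$. The law of large numbers and consistency of $\hat\tau$ now give $\hat V\xrightarrow{P}V^*_\omega$. ∎

**Proof of Theorem 2(a).** By Lemma 3 and (A.1), the error is $O_P(n^{-\zeta}+n^{-r_0+o(1)})$ uniformly over $\mathcal P$. Here $\zeta=\min\{1/2,\,1-1/\nu,\,1-2/q\}$ and $r_0<1-1/\nu$. Thus $\min\{\zeta,r_0\}=r^*$. ∎

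### A.4 The Lower Bound

**Proof of Theorem 2(b).** Fix $\gamma>0$. Separation constants may depend on $\gamma$, but the bounds that establish membership in $\mathcal P$ do not.

We use the following reduction. Suppose two priors on $\mathcal P$ induce sample laws whose total variation distance tends to zero. Suppose also that, under prior $i\in\{0,1\}$, $\tau^*_\omega=\tau_i+o_P(d_n)$, where $d_n=|\tau_1-\tau_0|>0$. Every estimator then errs by at least $d_n/3$ with probability at least $1/2-o(1)$ at some law in $\mathcal P$. Otherwise, choosing the nearer of $\tau_0$ and $\tau_1$ would distinguish the two sample laws. Since $r^*\le1/2$, it suffices to obtain a separation $d_n\ge cn^{-(1+\gamma)r^*}$.

In every construction, put $G=2D-1$ and $\mu=G^3$. Then $\tau^*_\omega=2N/K$, where

$$N=\mathbb E[\omega(G-\bar G)(G^3-\rho)],\qquad K=\mathbb E[\omega(G-\bar G)^2],\qquad \bar G=2e-1.$$

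All signs written as $\pm$ are fair and independent. So is the sign of $G$ when only $|G|$ is specified.

*Moment matching.* Fix an integer $m>1/\gamma$. The functions $1,\lambda,\dots,\lambda^m,\lambda^{-1}$ are linearly independent on any $m+2$ distinct points of $[1,2]$. There is therefore a signed measure on these points that annihilates the first $m+1$ functions but not the last. Normalizing its positive and negative parts gives probability measures $\Lambda_0,\Lambda_1$ with the same first $m$ moments and with

$$c_m=\int\lambda^{-1}\,d(\Lambda_1-\Lambda_0)>0.$$

For $\varpi\in(0,1]$, consider laws of the form

$$P_{\boldsymbol\lambda}=(1-\varpi)P_0+\frac\varpi k\sum_{j=1}^kP_{j,\lambda_j},\tag{A.17}$$

where each $P_{j,\lambda}$ is a probability measure that is affine in $\lambda$. Under prior $i$, draw the $\lambda_j$ independently from $\Lambda_i$.

Reveal the component $j\in\{0,\dots,k\}$ from which each observation is drawn. These indices have the same law under both priors and are independent of $\boldsymbol\lambda$. If no $j\ge1$ occurs more than $m$ times, the conditional sample law has degree at most $m$ in each $\lambda_j$. Its two prior averages then coincide. The total variation distance is thus at most $k(n\varpi/k)^{m+1}$, which tends to zero whenever

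$$k\ge n^{1+\gamma}\varpi.\tag{A.18}$$

*Construction I: the variance function.* Let $t,\delta\in(0,1]$, $k=k_1^{p+1}$ and $\varpi=c_0t^\nu$, where $c_0\le1/2$ is a small absolute constant. Divide $[1/4,1/2]\times[0,1]^p$ into a regular grid of $k$ boxes. Let $C_j$ be the box concentric with the $j$th one and with half its side lengths. Define three kinds of laws.

- Under $P_0$, $(|G|,X)$ is uniform on $[3/4,1]\times[0,1]^p$, and $Y=\mu\pm1$.
- Under $Q_j$, $(|G|,X)$ is uniform on $C_j$, and $Y=\mu\pm\sqrt t$.
- Under $Q_j'$, $(|G|,X)$ is uniform on $C_j$, and $Y=\mu$.

In (A.17), take

$$P_{j,\lambda}=\frac\lambda5Q_j+\frac{\lambda+\delta}5Q_j'+\Big(1-\frac{2\lambda+\delta}5\Big)P_0.$$

Symmetry gives $e=1/2$ and $\rho=0$. On $C_j$, the variance is

$$\sigma^2=\frac{t\lambda_j}{2\lambda_j+\delta}\in[t/3,t/2],\qquad |\sigma^2-t/2|\le t\delta/4.$$

In particular, $|\xi|\le\sqrt3$. The density of $X$ is at least $1/2$, and its density under $k^{-1}\sum_jQ_j$ is at most $2^p$. Hence

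$$\mathbb E[\omega^\nu\mid X]\le1+2^{p+1}\varpi(3/t)^\nu\le C.$$

Also $\mathbb E[\operatorname{Var}(D\mid X)]\ge1/64$.

To extend $\sigma^2$ to the cube, start from a smooth function of $G$ that equals $t/2$ for $|G|\le1/2$ and $1$ for $|G|\ge3/4$. Subtract rescaled smooth bumps, each supported in one grid box and constant on its $C_j$. The Hölder norm is at most $C(1+t\delta k_1^s)$. Thus, for large $R$, all these laws lie in $\mathcal P$ provided that

$$t\delta\le k_1^{-s}.\tag{A.19}$$

For $r\in\{2,4\}$,

$$\mathbb E[\omega G^r]=\Big\{1-\frac\varpi{5k}\sum_j(2\lambda_j+\delta)\Big\}\mathbb E_{P_0}G^r+\frac\varpi{5kt}\sum_j\Big(4\lambda_j+4\delta+\frac{\delta^2}{\lambda_j}\Big)\mathbb E_{Q_j}G^r.$$

This equals $K$ for $r=2$ and $N$ for $r=4$. Let $K_i,N_i$ be their means under prior $i$. Only the terms $\delta^2/\lambda_j$ have different means under the two priors. Since $1/16\le G^2\le1/4$ on every $C_j$,

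$$K_1-K_0\ge\frac{c_m\varpi\delta^2}{80t},\qquad 0\le N_1-N_0\le\frac{K_1-K_0}4.$$

Under $P_0$ we have $G^2\ge9/16$, and $\varpi/t\le c_0$. For small $c_0$, all the laws therefore satisfy $c\le K\le C$ and $N/K\ge1/2$. It follows that

$$\frac{N_0}{K_0}-\frac{N_1}{K_1}=\frac{(N_0/K_0)(K_1-K_0)-(N_1-N_0)}{K_1}\ge c\,t^{\nu-1}\delta^2.$$

Under either prior, $N$ and $K$ have standard deviation $O(t^{\nu-1}k^{-1/2})$. If $\delta^2\sqrt k\to\infty$, we thus obtain a separation of at least $ct^{\nu-1}\delta^2$. Two choices satisfy (A.18) and (A.19).

1. Take $\delta=1$, $k_1=\lceil n^{(1+\gamma)/(\nu s+p+1)}\rceil$ and $t=k_1^{-s}$. The separation is at least $cn^{-(1+\gamma)(\nu-1)s/(\nu s+p+1)}$.
2. If $2s/(p+1)<1/2$, take $t=1$, $k_1=\lceil n^{(1+\gamma)/(p+1)}\rceil$ and $\delta=k_1^{-s}$. Then $\delta^2\sqrt k\to\infty$, and the separation is at least $cn^{-(1+\gamma)2s/(p+1)}$.

*Construction II: the weighted regressions.* Let $Y=\mu\pm1$, so $\omega=1$. Take $\varpi=1$, $k=k_1^p$ and $k_1=\lceil n^{(1+\gamma)/p}\rceil$, so that (A.18) holds. Form half-size boxes $C_j$ as before, now in a grid on $[0,1/2]^p$. Under $P_0$, let $(G,X)$ be uniform on $[-1,1]\times[3/4,1]^p$.

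Choose odd polynomials $f_1,f_3$ with $\int_{-1}^1g^if_{i'}(g)\,dg=\mathbb I(i=i')$ for $i,i'\in\{1,3\}$. Put $\delta_1=k_1^{-a}$. Put $\delta_3=k_1^{-b}$ if $b<a$, and $\delta_3=0$ otherwise.

Under $P_{j,\lambda}$, draw from $P_0$ with probability $1-\lambda/2$. With the remaining probability, draw $X$ uniformly on $C_j$, and draw $G$ independently from the density

$$\frac12+\frac{\delta_1f_1(g)+\delta_3f_3(g)}\lambda,\qquad -1\le g\le1.$$

This density is positive for large $n$. After multiplication by the probability $\lambda/2$, it is affine in $\lambda$, as (A.17) requires.

On $C_j$ we have $\bar G=\delta_1/\lambda_j$ and $\rho=\delta_3/\lambda_j$. Both vanish on the support of $P_0$. Smooth bumps extend $e$ and $\rho$ with bounded Hölder norms of orders $a$ and $b$. Moreover,

$$N=\frac15-\delta_1\delta_3x,\qquad K=\frac13-\delta_1^2x,\qquad x=\frac1{2k}\sum_j\lambda_j^{-1}.$$

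Since $\mathbb E[\operatorname{Var}(D\mid X)]=K/4$, these laws lie in $\mathcal P$ for large $R$.

Under the two priors, $x$ converges in probability to limits that differ by $c_m/2$. The derivative of $N/K$ in $x$ is $(\delta_1^2N/K-\delta_1\delta_3)/K$. For large $n$, it has constant sign and exact order $k_1^{-a-\min\{a,b\}}$. The separation is therefore at least $cn^{-(1+\gamma)\min\{2a,\,a+b\}/p}$.

*Construction III: the terms $1/2$ and $1-2/q$.* Let $P_0$ be as in Construction I. Define $P_1$ in the same way, but with $|G|$ uniform on $[1/4,1/2]$. Consider laws that mix these two designs and have a constant variance on each. Then $e=1/2$, $\rho=0$, and

$$\tau^*_\omega=2\,\frac{\mathbb E_{P_0}G^4+x\,\mathbb E_{P_1}G^4}{\mathbb E_{P_0}G^2+x\,\mathbb E_{P_1}G^2},$$

where $x$ is the ratio of the two precision-weighted masses. The derivative at $x=1$ is nonzero, because $G^2\le1/4$ under $P_1$ and $G^2\ge9/16$ under $P_0$.

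Put $\eta=n^{-(1+\gamma)}$, and compare $(P_0+P_1)/2$ with two alternatives.

1. Change the mixing probability by $\sqrt\eta$. The Kullback–Leibler divergence between the sample laws is $O(n\eta)\to0$. The target changes by order $n^{-(1+\gamma)/2}$.
2. Under $P_1$, replace the error $\pm1$ by $\pm\eta^{-1/q}$ with probability $\eta$. The total variation distance between the sample laws is at most $n\eta\to0$. The $q$th error moment stays below $2$, while the variance becomes $1-\eta+\eta^{1-2/q}$. The target changes by order $n^{-(1+\gamma)(1-2/q)}$.

The two dose regions are separated, so the variances have smooth extensions. These laws thus lie in $\mathcal P$ for large $R$.

If $r^*=1/2$, the first alternative in Construction III gives the required separation. If $r^*<1/2$, use the construction corresponding to a term that attains the minimum. This completes the proof. ∎
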